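# COLUMN SUBSET SELECTION WITH OUTLIERS: THE OUTLIER-FREE GUARANTEE FOR EVERY DISCARD BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In column subset selection with outliers, a few columns of a matrix must compete with the best rank-$k$ subspace that may ignore $m$ columns. A recent algorithm obtains a $(1+\varepsilon)$-approximation with $O(k/\varepsilon^2)$ columns and $(1+\varepsilon)m$ discards. We show that $k/\varepsilon+k+1$ columns suffice and that the discard budget affects only the running time. For any number $r\ge k$ of selected columns and any budget $s\ge m$, we come arbitrarily close to the ratio $(r+1)/(r+1-k)$ that volume sampling achieves without outliers. With $\lceil(1+\varepsilon)m\rceil$ discards, the $k/\varepsilon+k+1$ columns are found in input-sparsity time. With $(1+\delta)m$ discards for arbitrary $\delta>0$, the algorithm is fixed-parameter tractable, and it also applies with no extra discards. For exactly $k$ columns, we improve the ratio from $O(k/\varepsilon)$ to $k+1+\varepsilon$, and the exponential factor in the running time from $2^{O(k^4/\varepsilon^4)}$ to $O(1/\varepsilon)^k$. The leading terms $k/\varepsilon$ and $k+1$ are optimal, and an exponent linear in $k$ is necessary under the randomized Exponential Time Hypothesis.

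## 1 INTRODUCTION

Column subset selection (CSS) summarizes a matrix by the span of a few of its own columns. On clean data the achievable accuracy is well understood. Volume sampling finds $r\ge k$ columns whose squared Frobenius error is at most $(r+1)/(r+1-k)$ times that of the best rank-$k$ approximation (Deshpande et al., 2006; Guruswami & Sinop, 2012). The same works show that ratio $k+1$ is unavoidable for $r=k$, and that ratio $1+\varepsilon$ requires $k/\varepsilon$ columns. A few arbitrary columns, however, can attract all the sampling probability. This leads to the following problem.

**Column Subset Selection with Outliers.** The input is an $n\times d$ matrix $A$ and integers $k,m\ge1$. The benchmark is
$$f^\star=\mathrm{OPT}_{k,m}(A)=\min_{|N|\le m}\big\|A_{[d]\setminus N}-(A_{[d]\setminus N})_k\big\|_F^2 .$$
Given budgets $r\ge k$ and $s\ge m$, we seek disjoint sets $S,N\subseteq[d]$ with $|S|\le r$ and $|N|\le s$ for which $\|(I-\Pi_{A_S})A_{[d]\setminus N}\|_F^2$ is small relative to $f^\star$. Both lower bounds above persist here, because repeating every column many times makes the discards negligible.

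Bhaskara & Kumar (2018) obtained a $(1+\varepsilon)$-approximation with $(1+\delta)m$ discards and $O(k\varepsilon^{-6}(\log(d/m)+1/\delta))$ columns. The closest work is that of Anonymous (2026). Their Theorem 3.5 uses ridge-leverage peeling to reach $O(k/\varepsilon^2)$ columns when $\delta=\varepsilon$. Their Theorem 4.4 selects exactly $k$ columns with ratio $O(k/\varepsilon)$, in time exponential in $k^4/\varepsilon^4$. They ask whether this ratio can be improved and whether the extra discards can be avoided.

In these algorithms a tighter discard budget is paid for with more columns. In polynomial time some such payment is necessary. Under the Small Set Expansion conjecture, for every $C$ there is a $\delta>0$ for which no finite ratio is achievable with $Ck$ dimensions and $(1+\delta)m$ discards (Bhaskara & Kumar, 2018). We therefore ask how small the budget can be while the outlier-free guarantee remains efficiently achievable, and how much time that guarantee costs below this point.

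### 1.1 Our Contributions

Our main tool is *soft peeling*. It repeatedly shrinks the weight of the column most likely to appear in a volume sample of size $r+1$. Negative dependence keeps the shrunken columns at a common inclusion probability, which the other columns barely exceed. This limits the probability held by any $m$ columns. When the budget is large enough, a volume sample of size $r$ from the resulting weights essentially attains the outlier-free ratio.

For smaller budgets we compare with weights that could be computed if some of the outliers were known. A stability lemma shows that their inclusion probabilities are dominated by probabilities seen during soft peeling, apart from a geometrically decaying mass. Independent draws from a mixture of the latter then produce a good set with probability singly exponential in $r$.

**Table 1.** Algorithms for CSS with outliers. Here $r$ is the number of selected columns, $T_0=O((\mathrm{nnz}(A)+d)\log^3(2d))$, and $P$ is polynomial in $k$, $1/\varepsilon$, $\log(nd)$ and the bit length of the entries. In the rows for Corollary 4.5(a) and (b), $P$ is also polynomial in $1/\delta$ and $m$, respectively.

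| Method | Columns | Discards | Ratio | Time to find $S$ |
|---|---|---|---|---|
| Bhaskara & Kumar (2018) | $O(\frac{k}{\varepsilon^6}(\log\frac dm+\frac1\delta))$ | $(1+\delta)m$ | $1+\varepsilon$ | polynomial |
| Anonymous (2026) | $O(k/\varepsilon^2)$ | $\lceil(1+\varepsilon)m\rceil$ | $1+\varepsilon$ | $\widetilde O(\frac{ndk^2}{\varepsilon^2}+\frac{dk^3}{\varepsilon^3})+nP$ |
| Theorem 3.4 | $k/\varepsilon+k+1$ | $\lceil(1+\varepsilon)m\rceil$ | $1+\varepsilon$ | $T_0+nP$ |
| Corollary 4.5(a) | $k/\varepsilon+k+1$ | $(1+\delta)m$ | $1+\varepsilon$ | $T_0+(n+O(1+\frac\varepsilon\delta)^r)P$ |
| Corollary 4.5(b) | $k/\varepsilon+k+1$ | $m$ | $1+\varepsilon$ | $T_0+(n+O(1+\frac mr)^r)P$ |
| Anonymous (2026) | $k$ | $(1+\varepsilon)m$ | $O(k/\varepsilon)$ | $2^{O(k^4/\varepsilon^4)}d^2+\mathrm{poly}(n,d)$ |
| Corollary 4.5(c) | $k$ | $(1+\varepsilon)m$ | $k+1+\varepsilon$ | $T_0+(n+O(1/\varepsilon)^k)P$ |

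Table 1 lists consequences of two theorems. Write $\rho=(r+1)/(r+1-k)$ and let $0<\alpha\le1$.

- If $s\ge(1+\alpha)\rho m$, we find $r$ columns with ratio $(1+\alpha)\rho$ in input-sparsity time (Theorem 3.4).
- For every $s\ge m$ we achieve the same ratio. The only superpolynomial factor in the running time is $O\big(1+\frac{km}{r(k+s-m)}\big)^r$ (Theorem 4.4).

Neither theorem needs an estimate of $f^\star$, and both allow $f^\star=0$. Our polynomial $P$ has higher degree than that of Anonymous (2026), so the speedup in Theorem 3.4 concerns the terms that grow with $d$.

### 1.2 Other Related Work

Peeling, and the observation that the inliers carry bounded score mass, come from Anonymous (2026). Our Lemma 2.1(b) is a fixed-size counterpart of their Lemma 3.1. Cohen et al. (2015) cap leverage scores by reweighting a few rows, and Hardt & Moitra (2013) connect a related scaling to robust subspace recovery. Independent draws from the marginals of a negatively dependent distribution are the basis of domain sparsification (Anari & Dereziński, 2020).

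Our compression step adapts known techniques. These are sensitivity sampling (Feldman & Langberg, 2011), halving by uniform samples (Cohen et al., 2015; Chierichetti et al., 2017), and ridge leverage scores (Cohen et al., 2017). Coresets for truncated losses appear in Clarkson et al. (2019) and Musco et al. (2022) for regression, and with size exponential in $k/\varepsilon$ in Anonymous (2026).

For PCA with outliers, where the subspace need not be spanned by columns, Fomin et al. (2019) and Dahiya et al. (2021) study parameterized complexity. Deshpande & Pratap (2021) give sampling algorithms under the assumption that the inliers account for a fixed fraction of the total error.

## 2 PRELIMINARIES

**Notation.** Let $A=[a_1,\dots,a_d]$ have integer entries, let $\Lambda=\max\{1,\max_j\|a_j\|^2\}$, and let $L=\log_2(2nd\Lambda)$. Like Anonymous (2026), we count exact arithmetic operations and allow SVDs at their usual cost. We write $x_+=\max\{x,0\}$ and $\pi(J)=\sum_{j\in J}\pi_j$.

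For a subspace $V$, let $D_j(V)$ be the squared distance from $a_j$ to $V$. Let $\mathrm{cost}_s(V)$ be the sum of $D_1(V),\dots,D_d(V)$ with the $s$ largest omitted. A column set stands for its span. Our algorithms output $S$, and $N$ consists of the $\min\{s,d-|S|\}$ largest residuals outside $S$. Listing $N$ takes a further $O(r\,\mathrm{nnz}(A)+nr^2+d)$ operations.

**Optimal solution and parameters.** Fix an optimal outlier set $N^\star$ of size $m$ and an optimal subspace $U^\star$. We assume $m\le s<d$ and set
$$q=r+1,\qquad \rho=\frac q{q-k},\qquad \Delta=s-m,\qquad \kappa=\frac{s}{\Delta+1},\qquad \beta=1+\frac{8km}{q(k+\Delta)} .$$
The internal accuracy $\eta$ always satisfies $0<\eta\le 1/(2q)$.

To avoid rank deficiency, we add $q$ *padding columns* in new coordinates. They are orthogonal to each other and to $A$, and each has squared norm $\gamma=\eta/(4q^2\Lambda^r)$. Let $E\supset[d]$ index all columns, and put $f_+=f^\star+q\gamma$. Padding columns do not count toward the cost, and removing them from $S$ does not change it. We call $S\subseteq E$ *good* if $|S|\le r$ and
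$$\mathrm{cost}_s(S)\le(1-\eta)^{-2}\rho f_+ .$$

**Weighted volume sampling.** A *weight vector* is a $w\in[0,1]^E$ that equals $1$ on the padding columns. With $K$ the Gram matrix of all columns, define
$$g_t(w)=\sum_{|S|=t}\det(K_S)\prod_{j\in S}w_j .$$
Volume sampling of size $t$ draws $S$ in proportion to its term in this sum. Let $\nu_w$ be the distribution of size $r$. Let $\pi_j(w)$ be the probability that $j$ belongs to a sample of size $q$, so that $\pi(E)=q$. Set $\lambda(w)=g_q(w)/g_r(w)>0$.

**Lemma 2.1.** *For every weight vector $w$, with $\pi=\pi(w)$ and $\lambda=\lambda(w)$:*

- *(a) If $w_j=1$, then $\mathbb E_{S\sim\nu_w}D_j(S)=\lambda\pi_j$.*
- *(b) $\pi(E\setminus N^\star)\le k+f_+/\lambda$.*
- *(c) If $v\le w$ is a weight vector and $v_j=w_j$, then $\pi_j(v)\ge\pi_j(w)$.*
- *(d) $\Pr_{S\sim\nu_w}[j\in S]\le\pi_j$ for all $j$, and $\nu_w(S)\le\prod_{j\in S}\pi_j$ for all $S$ of size $r$.*

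**Lemma 2.2.** *Every good set satisfies $\mathrm{cost}_s(S)\le(1-\eta)^{-3}\rho f^\star$.*

## 3 BICRITERIA APPROXIMATION IN INPUT-SPARSITY TIME

This section treats budgets $s\ge(1+\alpha)\rho m$. The proofs for Sections 2 and 3 are in Appendix A.

**Algorithm overview.** Algorithm 2 first replaces $A$ by a matrix with few distinct columns, each repeated many times. It runs soft peeling on this matrix and takes the last weights that respect the discard budget. It then draws volume samples from these weights and keeps the best one.

### 3.1 Soft Peeling

Suppose that $[d]$ is partitioned into $h$ *classes*, each consisting of identical columns. Singleton classes are always allowed. Column $j$ is *peeled* if $w_j<1$. A weight vector is *$(\mu,\zeta)$-flat* if
$$\pi_j(w)\ge\mu\ \text{ for every peeled } j,\qquad\text{and}\qquad \sum_{j\in[d]}(\pi_j(w)-\mu)_+\le\zeta. \tag{1}$$

> **Algorithm 1** SOFTPEEL
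>
> **Input:** tolerance $\zeta\in(0,1]$ and final level $\mu_{\min}>0$.
> **Output:** a sequence of states $(w,\mu)$.
>
> 1. Set $\xi\leftarrow\zeta/(2q)$, $w\leftarrow\mathbf 1$ and $\mu\leftarrow\max_{j\in[d]}\pi_j(w)$. Record $(w,\mu)$.
> 2. While $\mu>\mu_{\min}$:
>    - Choose $j\in[d]$ maximizing $\pi_j(w)$, and multiply all weights in its class by $1-\xi$.
>    - Using the new weights, set $\mu\leftarrow\min\{\mu,\pi_j(w)\}$. Record $(w,\mu)$.

For $t\ge\mu_{\min}$, let $w[t]$ denote the weights of the first state with $\mu\le t$.

**Lemma 3.1.** *In every recorded state, $w$ is $(\mu,\zeta)$-flat. Each $w[t]$ is $(\mu',\zeta)$-flat for some $\mu'\in[t/2,t]$. Given the Gram matrix of the class representatives, Algorithm 1 takes time polynomial in $h$, $r$, $L$, $1/\zeta$ and $\log(1/(\eta\mu_{\min}))$.*

At level $\mu$ the outliers hold mass at most $m\mu+\zeta$, while discarding $s$ peeled columns removes mass at least $s\mu$. The second effect pays for the first once $s$ slightly exceeds $\rho m$.

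**Lemma 3.2.** *Suppose that $0\le\rho m\le(1-\eta)s$, $\zeta\le\eta/2$ and $\mu_{\min}\le\eta/(2d)$. Let $(w,\mu)$ be the last state with at most $s$ peeled columns. Then*
$$\mathbb E_{S\sim\nu_w}\mathrm{cost}_s(S)\le\frac{\rho f_+}{1-\eta},$$
*so $S\sim\nu_w$ is good with probability at least $\eta$. Moreover, either this state is the final one or $\mu_{\min}<\mu\le q/s$.*

### 3.2 Compression and Column Selection

Let $\mathcal V$ consist of $U^\star$ and all spans of at most $r$ columns of $A$. The next lemma makes the number of classes small while preserving the costs of these subspaces.

**Lemma 3.3.** *In time $T_0+n\,\mathrm{poly}(r,1/\eta,L)$ one can compute, with probability at least $0.95$, a matrix $\widetilde A$ with the following properties. It has $\tilde d\le d^2$ columns, stored as multiplicities of $O(r^3\eta^{-4}\log^2(2d))$ columns of $A$. For all $V\in\mathcal V$ and integers $x\ge0$, with $x'=\lfloor(1+\eta)x\rfloor$,*
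$$\widetilde{\mathrm{cost}}_{x'}(V)\le(1+3\eta)\,\mathrm{cost}_x(V),\qquad \mathrm{cost}_{x'}(V)\le(1+3\eta)\,\widetilde{\mathrm{cost}}_x(V),$$
*where $\widetilde{\mathrm{cost}}$ refers to $\widetilde A$.*

> **Algorithm 2** COMPRESSANDSELECT
>
> **Input:** $A,k,m,r,s$ and $\alpha\in(0,1]$.
> **Output:** at most $r$ column indices.
>
> 1. Set $\eta\leftarrow\alpha/(20q\kappa)$, $\tilde m\leftarrow m+\lfloor\eta m\rfloor$ and $\tilde s\leftarrow s-\lfloor\eta s\rfloor$.
> 2. Compute $\widetilde A$. If $\tilde d\le\tilde s$, return $\emptyset$. Otherwise continue on the padded instance $(\widetilde A,\tilde m,\tilde s)$.
> 3. Run SOFTPEEL$(\eta/2,\eta/(2\tilde d))$ and take the last $w$ with at most $\tilde s$ peeled columns. Draw $\lceil3/\eta\rceil$ candidates from $\nu_w$.
> 4. Take the candidate of least $\widetilde{\mathrm{cost}}_{\tilde s}$, remove its padding columns, and return the corresponding indices of $A$.

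**Theorem 3.4.** *Suppose that $s\ge(1+\alpha)\rho m$. With probability at least $0.9$, Algorithm 2 returns $S$ with $|S|\le r$ and*
$$\mathrm{cost}_s(S)\le(1+\alpha)\,\frac{r+1}{r+1-k}\,f^\star$$
*in time $T_0+n\,\mathrm{poly}(r,1/\alpha,L)$. In particular, for $0<\varepsilon\le1$, it gives a $(1+\varepsilon)$-approximation with at most $k/\varepsilon+k+1$ columns and $\lceil(1+\varepsilon)m\rceil$ discards, in time $T_0+n\,\mathrm{poly}(k,1/\varepsilon,L)$.*

Once $N$ has been listed, moving one of its columns to $S$ removes the ceiling from the discard bound.

## 4 ARBITRARY BUDGETS AND EXACT-$k$ APPROXIMATION

We now allow any $s\ge m$. The proofs are in Appendix B. If enough outliers were deleted in advance, Lemma 3.2 would apply to the remaining columns. This gives a reference distribution, which the algorithm cannot compute.

**Lemma 4.1.** *There are a weight vector $w'$, a level $\mu'\in[\eta/(4d),1]$ and a set $O\subseteq[d]$ with $|O|\le m$ such that, writing $\pi'=\pi(w')$:*

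- *(i) $\pi'_j\ge\mu'$ whenever $j\notin O$ and $w'_j<1$;*
- *(ii) $\pi'_j\le2\mu'$ for all $j\in[d]$;*
- *(iii) $m\mu'\le\beta q$;*
- *(iv) $S\sim\nu_{w'}$ is good with probability at least $\eta$.*

Outliers can hide an important inlier, so an individual $\pi'_j$ may far exceed $\pi_j(w)$. The total hidden mass, however, shrinks with the peeling level.

**Lemma 4.2.** *If $w$ is $(\mu,\zeta)$-flat and $\mu\le\mu'$, then*
$$\sum_{j\in E:\,w_j=1}\big(\pi'_j-\pi_j(w)\big)_+\le m\mu+\zeta .$$

We therefore sample from a mixture of levels with geometrically decreasing coefficients.

> **Algorithm 3** MULTILEVELSAMPLE
>
> **Input:** a padded instance with budgets $r,s$ and accuracy $\eta$.
> **Output:** one candidate per trial.
>
> 1. Set $\ell\leftarrow\lceil\log_2(16q/\eta)\rceil$ and $b\leftarrow\lceil\log_2(8d\beta/\eta)\rceil$. Run SOFTPEEL$(2^{-\ell}q,\,2^{-b-\ell})$.
> 2. In each trial:
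>    - Choose $t$ uniformly from $\{1,2^{-1},\dots,2^{-b}\}$.
>    - Draw $r$ indices independently from the distribution $p_j\propto\sum_{i=0}^{\ell}2^{-i}\pi_j(w[2^{-i}t])$ on $E$, and output the set they form.

**Lemma 4.3.** *Each trial outputs a good set with probability at least*
$$p_0=\frac{(\eta/2)^5}{(b+1)(C_0\beta)^r},\qquad C_0=(16e)^5 .$$

The full algorithm is Algorithm 2 with Step 3 replaced by $\lceil3/p_0\rceil$ trials of Algorithm 3 on the compressed instance.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds for all $r\ge k$, $s\ge m$ and $\alpha\in(0,1]$. With probability at least $0.9$, the algorithm returns $S$ with $|S|\le r$ and*
$$\mathrm{cost}_s(S)\le(1+\alpha)\,\frac{r+1}{r+1-k}\,f^\star$$
*in time $T_0+\big(n+(C\beta)^r\big)\,\mathrm{poly}(r,\kappa,1/\alpha,L)$.*

**Corollary 4.5.** *Let $0<\varepsilon,\delta\le1$. Within the times in Table 1 and with probability at least $0.9$, one can find:*

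- *(a) at most $k/\varepsilon+k+1$ columns with ratio $1+\varepsilon$ and at most $(1+\delta)m$ discards;*
- *(b) at most $k/\varepsilon+k+1$ columns with ratio $1+\varepsilon$ and at most $m$ discards;*
- *(c) exactly $k\le d$ columns with ratio $k+1+\varepsilon$ and at most $(1+\varepsilon)m$ discards.*

The exponent in (c) has the right order. This follows from a standard clique reduction, in the spirit of Hardt & Moitra (2013) and Fomin et al. (2019).

**Proposition 4.6.** *Assume the randomized Exponential Time Hypothesis. No algorithm that selects $k$ columns and discards at most $(1+\varepsilon)m$ achieves a finite ratio in time $F(k)(nd/\varepsilon)^{o(k)}$, for any computable $F$.*

## 5 CONCLUSION

Outliers need not weaken the trade-off between columns and accuracy that volume sampling provides. It can be approached in input-sparsity time when $s$ slightly exceeds $\rho m$, and with a factor $O(\beta)^r$ for every $s\ge m$. We do not know whether the exponent $r$ can be replaced by $O(k)$ when $r\gg k$. Reducing the degree of the additive polynomial is also open.

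## A PROOFS FOR THE BICRITERIA APPROXIMATION

### A.1 Basic Properties of Volume Sampling

We use two published facts about the distribution proportional to $\det G_S$ on sets of size $t$, where $G\succeq0$ has rank at least $t$.

- It can be sampled in polynomial time (Deshpande & Rademacher, 2010).
- It is negatively associated (Borcea et al., 2009; see also Anari et al., 2016). In particular, for every set $J$,
$$\Pr[J\subseteq S]\le\prod_{j\in J}\Pr[j\in S]. \tag{2}$$

Weighted volume sampling is the case $G=W^{1/2}KW^{1/2}$ with $W=\mathrm{diag}(w)$.

**Proof of Lemma 2.1.** (a) For $j\notin S$ we have $\det(K_S)D_j(S)=\det K_{S\cup\{j\}}$, and for $j\in S$ we have $D_j(S)=0$. Summing with weights and using $w_j=1$ gives $g_r\,\mathbb E D_j(S)=g_q\pi_j$.

(b) Let $G$ have eigenvalues $z_i$ and orthonormal eigenvectors $y_i$. Then $g_t=e_t(z)$, the elementary symmetric polynomial. For $x>0$, Cramer's rule gives
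$$\sum_{S\ni j}x^{|S|}\det G_S=\det(I+xG)\big(1-[(I+xG)^{-1}]_{jj}\big)=\sum_i y_i(j)^2\,xz_i\prod_{l\ne i}(1+xz_l).$$
Comparing coefficients of $x^q$ shows that $\pi_j=M_{jj}$, where
$$M=\sum_i\frac{z_i\,e_r(z_{-i})}{e_q(z)}\,y_iy_i^\top$$
and $z_{-i}$ omits $z_i$. Since $z_ie_r(z_{-i})\le e_q(z)$ and $e_r(z_{-i})\le e_r(z)$, we have $M\preceq I$ and $M\preceq G/\lambda$.

Both inequalities pass to the principal submatrices on $J=E\setminus N^\star$. Bound the $k$ largest eigenvalues of $M_J$ by the first inequality and the others by the second. By Eckart–Young, the eigenvalues of $G_J$ after its $k$ largest sum to at most $\sum_{j\in J}w_jD_j(U^\star)\le f_+$. Hence $\pi(J)=\mathrm{tr}\,M_J\le k+f_+/\lambda$.

(c) For $i\ne j$ and $w_i>0$, the derivative $\partial\pi_j/\partial\log w_i$ is the covariance of the events $i\in S$ and $j\in S$. It is nonpositive by (2). Lower the coordinates one at a time. Zero weights follow by continuity, since $g_q\ge\gamma^q$.

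(d) Add one more unit column, orthogonal to all others, and sample $q$ columns. Conditioned on containing the new column, the rest of the sample has law $\nu_w$. Conditioned on omitting it, the sample has marginals $\pi$. Negative correlation with the new column gives the first claim. The second follows from the first and (2). ∎

**Proof of Lemma 2.2.** For $j\in[d]$, a nonzero $D_j(S)$ is a ratio of two positive integer Gram determinants. The denominator is at most $\Lambda^r$ by Hadamard's inequality. Thus $\mathrm{cost}_s(S)$ is either zero or at least $\Lambda^{-r}$. In the second case, $(1-\eta)^{-2}\rho\le4q$ gives
$$\mathrm{cost}_s(S)\le(1-\eta)^{-2}\rho f^\star+4q^2\gamma\le(1-\eta)^{-2}\rho f^\star+\eta\,\mathrm{cost}_s(S).\qquad∎$$

### A.2 Analysis of Soft Peeling

**Proof of Lemma 3.1.** Columns in one class always have equal weights and equal marginals. A set of nonzero volume contains at most one column from each class. A step therefore multiplies each term of $g_q$ by $1$ or $1-\xi$, and each marginal by a factor in $[1-\xi,(1-\xi)^{-1}]$. By Lemma 2.1(c), no marginal outside the chosen class decreases.

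*Flatness.* Both conditions in (1) hold initially. The first is preserved because $\mu$ never increases, the chosen class satisfies it by the update rule, and the other marginals do not decrease.

For the second, suppose that the step leaves $\mu$ unchanged. The chosen class loses some mass $y\ge0$ and stays at or above $\mu$, so its total excess over $\mu$ drops by $y$. The excess of the other columns rises by at most $y$.

Suppose instead that $\mu$ decreases. Its new value is at least $1-\xi$ times the old maximum marginal on $[d]$. It is thus at least $(1-\xi)^2\pi_i$ for every new marginal $\pi_i$ with $i\in[d]$. The total excess is then at most $2\xi q=\zeta$.

*Levels.* The maximum marginal on $[d]$ is always at least $\mu$, so one step multiplies $\mu$ by at least $1-\xi\ge1/2$. If $w[t]$ is not the initial vector, its level therefore lies in $[t/2,t]$. If it is the initial vector, it is $(t,\zeta)$-flat.

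*Time.* Whenever $j$ is chosen,
$$\mu_{\min}<\pi_j\le w_j\,g_q(\mathbf 1)/\gamma^q\le w_j\big((d+q)\Lambda/\gamma\big)^q .$$
So each class is chosen at most $1+\xi^{-1}\big(q\ln((d+q)\Lambda/\gamma)+\ln(1/\mu_{\min})\big)$ times.

To execute a step, replace each class of $u$ columns of weight $w_j$ by one column of weight $uw_j$. The marginal of this column is $u\pi_j$. It equals one minus the ratio of $g_q$ without the column to $g_q$ with it. Both values are coefficients of characteristic polynomials of order at most $h+q$. The same replacement lets us sample from $\nu_w$ in time $\mathrm{poly}(h,q)$. ∎

**Proof of Lemma 3.2.** We find a set $N\subseteq[d]$ that has size at most $s$ and contains all peeled columns, and a number $x\ge0$, such that
$$\pi(N)\ge x,\qquad \pi(N^\star)\le(1-\eta)x/\rho+\eta. \tag{3}$$
Flatness always gives $\pi(N^\star)\le m\mu+\zeta$.

If the state is final, then $m\mu+\zeta\le\eta$. Let $N$ be the set of peeled columns and let $x=0$.

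Otherwise $\mu>\mu_{\min}$, and the next step raises the number of peeled columns above $s$. The peeled columns and the class chosen next all have current marginal at least $\mu$. Complete the peeled columns to a set $N$ of size $s$ using that class, and let $x=s\mu$. Then $x\le\pi(N)\le q$, which gives $\mu\le q/s$. Also $m\mu\le(1-\eta)x/\rho$ by hypothesis. This proves (3).

Every column outside $N$ has weight $1$, so Lemma 2.1(a) yields $\mathbb E\,\mathrm{cost}_s(S)\le\lambda(q-x)$. By Lemma 2.1(b), (3) and $q-k\ge1$,
$$\frac{f_+}{\lambda}\ge q-k-\eta-\frac{(1-\eta)x}{\rho}\ge(1-\eta)\Big(q-k-\frac x\rho\Big)=\frac{(1-\eta)(q-x)}{\rho}.$$
Together these bound the expectation. Markov's inequality gives the probability of a good set. ∎

### A.3 Compression

For $\theta\ge0$, put $\Phi_\theta(V)=\sum_{j\in[d]}\min\{D_j(V),\theta\}$.

**Lemma A.1.** *In time $T_0+n\,\mathrm{poly}(r,L)$ and with probability at least $0.99$, one can compute numbers $\sigma_j\ge1/d$ with sum $O(r^2\log(2d))$ such that $\min\{D_j(V),\theta\}\le\sigma_j\Phi_\theta(V)$ for all $j$, all $\theta\ge0$ and all $V$ of dimension at most $r$.*

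**Proof.** For a list $X$ of columns, let $\phi_X=\|A_X-(A_X)_r\|_F^2$ and $H_X=A_XA_X^\top+\phi_XI$. Let $\tau_X(j)$ be the least $c\ge0$ with $a_ja_j^\top\preceq cH_X$, or $\infty$ if there is none. Let $\dim V\le r$ and $Q=I-\Pi_V$. Conjugating by $Q$ shows that, when $\tau_X(j)$ is finite,
$$D_j(V)\le\tau_X(j)\big(\|QA_X\|_2^2+\phi_X\big)\le2\tau_X(j)\sum_{l\in X}D_l(V). \tag{4}$$

*Few columns have a large leave-one-out score.* For any list $Y$, the sum $\sum_{j\in Y}\tau_Y(j)=\mathrm{tr}(H_Y^\dagger A_YA_Y^\top)$ is at most $q$. Indeed, the top $r$ singular directions contribute at most $r$, and the others at most $1$ in total. So at most $4q$ positions have $\tau_Y(j)>1/4$.

Take any other position $j$, and let $X$ be $Y$ without it. Apply (4) to $Y$, with $V$ a best rank-$r$ subspace for $X$. This gives $D_j(V)\le\frac12(\phi_X+D_j(V))$, so $\phi_Y\le\phi_X+D_j(V)\le2\phi_X$. Then $4a_ja_j^\top\preceq H_Y\preceq a_ja_j^\top+2H_X$, and hence $\tau_X(j)\le1$.

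Let $R\subseteq[d]$ be nonempty, and let $X$ consist of $t=64q$ independent uniform draws from $R$. By exchangeability, one further uniform draw $j$ has $\tau_X(j)>1$ with probability at most $1/16$. By Markov's inequality, at least half of the $j\in R$ satisfy $\Pr_X[\tau_X(j)\le1]\ge7/8$.

*The procedure.* Start with $R=[d]$. In each round, draw $O(\log(2d))$ such lists and estimate every $\tau_X(j)$, $j\in R$, within a factor of $2$. Remove each $j$ whose estimate is at most $2$ for at least half of the lists. Give it $\sigma_j=32t^2/|R|$, where $R$ is the set at the start of the round.

By Chernoff and union bounds, each round removes at least half of $R$, and each removed $j$ satisfies $\Pr_X[\tau_X(j)\le4]\ge1/4$. There are at most $1+\log_2d$ rounds, and each adds at most $32t^2$ to $\sum_j\sigma_j$.

Fix a removed $j$ and any $V$. By (4), with probability at least $1/4$ the list $X$ contains an $l$ with $D_l(V)\ge D_j(V)/(8t)$. At least $|R|/(4t)$ members of $R$ must therefore have this property. Thus
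$$\Phi_\theta(V)\ge\frac{|R|}{32t^2}\min\{D_j(V),\theta\}.$$

*Time.* If $a_j$ lies in the range of $H_X$, then $\tau_X(j)=\|(H_X^\dagger)^{1/2}a_j\|^2$. Otherwise $\tau_X(j)=\infty$. Take a Gaussian Johnson–Lindenstrauss matrix $\Gamma$ with $O(\log(2d))$ rows. From a thin SVD of $A_X$, form $\Gamma(H_X^\dagger)^{1/2}$ and $\Gamma(I-H_XH_X^\dagger)$ in time $n\,\mathrm{poly}(r,L)$. Applying these to the columns gives the estimates and the range tests in time $O((\mathrm{nnz}(A)+d)\log(2d))$. There are $O(\log^2(2d))$ lists in total. Sufficiently large constants make the overall failure probability at most $0.01$. ∎

**Proof of Lemma 3.3.** Let $Z=c\,r\eta^{-4}\log(2d)$ for a large constant $c$, and put $u_j=\max\{1,\lfloor1/(Z\sigma_j)\rfloor\}\le d$. Independently for each $j$, with probability $1/u_j$, place $u_j$ copies of $a_j$ in $\widetilde A$. Since $1/u_j\le2Z\sigma_j$, Markov's inequality bounds the number of classes as claimed, with probability $0.99$.

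Fix $V\in\mathcal V$ and $\theta$. The sum $\widetilde\Phi_\theta(V)$ over $\widetilde A$ has mean $\Phi_\theta(V)$. Terms with $u_j=1$ are deterministic, and the others lie in $[0,\Phi_\theta(V)/Z]$. By Bernstein's inequality,
$$(1+\eta^2)^{-1}\Phi_\theta(V)\le\widetilde\Phi_\theta(V)\le(1+\eta^2)\Phi_\theta(V) \tag{5}$$
fails with probability at most $2\exp(-\Omega(\eta^4Z))$.

As functions of $\theta$, both sums vanish at $0$, are linear between consecutive values $D_j(V)$, and are constant beyond the largest. So it suffices to check $d$ thresholds for each $V$. As $|\mathcal V|\le(d+1)^r+1$, inequality (5) holds for all $V\in\mathcal V$ and all $\theta$ with probability $0.99$.

Extend $\mathrm{cost}_x$ to real $x\ge0$ by linear interpolation. Then
$$\mathrm{cost}_x(V)=\max_{\theta\ge0}\big(\Phi_\theta(V)-x\theta\big).$$
The maximum is attained at the $(\lfloor x\rfloor+1)$st largest residual, or at $0$ if there is none. Hence (5) gives
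$$\widetilde{\mathrm{cost}}_{(1+\eta^2)x}(V)\le(1+\eta^2)\,\mathrm{cost}_x(V).$$

Now let $x$ be an integer. If $\eta x\ge1$, then $\lfloor\eta x\rfloor\ge\eta x/2\ge\eta^2x$, so $x'\ge(1+\eta^2)x$. Otherwise $x'=x$ and $\eta^2x<\eta$, and interpolation gives $\widetilde{\mathrm{cost}}_{x+\eta^2x}\ge(1-\eta)\widetilde{\mathrm{cost}}_x$. In both cases,
$$\widetilde{\mathrm{cost}}_{x'}(V)\le\frac{1+\eta^2}{1-\eta}\,\mathrm{cost}_x(V)\le(1+3\eta)\,\mathrm{cost}_x(V).$$
Since (5) is symmetric, the other inequality follows in the same way. ∎

### A.4 Proof of Theorem 3.4

Condition on the success of Lemma 3.3. Applying it to $U^\star$ gives $\mathrm{OPT}_{k,\tilde m}(\widetilde A)\le(1+3\eta)f^\star$. Also $\lfloor(1+\eta)\tilde s\rfloor\le s$. Suppose that some candidate is good for the compressed instance. Then the returned set is good as well, and Lemmas 2.2 and 3.3 yield
$$\mathrm{cost}_s(S)\le(1+3\eta)\,\widetilde{\mathrm{cost}}_{\tilde s}(S)\le\frac{(1+3\eta)^2}{(1-\eta)^3}\,\rho f^\star\le(1+\alpha)\rho f^\star. \tag{6}$$
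The last step uses $\eta\le\alpha/40$. If $\tilde d\le\tilde s$, the first inequality already shows that $S=\emptyset$ has cost zero.

From $s\ge(1+\alpha)\rho m$ we obtain
$$\rho\tilde m\le\frac{1+\eta}{1+\alpha}\,s\le(1-\eta)^2s\le(1-\eta)\tilde s .$$
So Lemma 3.2 applies, and all candidates fail with probability at most $e^{-3}<0.05$. Since $\kappa\le2/\alpha$, the number $h$ of classes is polynomial in $r$, $1/\alpha$ and $L$. Their Gram matrix costs $O(nh^2)$. Peeling, sampling and evaluating the candidates then take time $\mathrm{poly}(r,1/\alpha,L)$.

For the last assertion, take $r=\lfloor k/\varepsilon\rfloor+k+1$ and $\alpha=\varepsilon^2/(4k)$. Then $q-k\ge k/\varepsilon+1$, so
$$\rho\le1+\varepsilon-\frac{\varepsilon^2}{k+\varepsilon},\qquad \alpha\rho\le\frac{\varepsilon^2}{2k}\le\frac{\varepsilon^2}{k+\varepsilon}.$$
Thus $(1+\alpha)\rho\le1+\varepsilon$, and $s=\lceil(1+\varepsilon)m\rceil$ satisfies the hypothesis. ∎

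## B PROOFS FOR ARBITRARY BUDGETS

### B.1 The Reference Distribution

**Proof of Lemma 4.1.** *Case $\Delta\le k$.* Take $O=N^\star$ and $\mu'=1$. Let $w'$ be $0$ on $O$ and $1$ elsewhere. Properties (i) and (ii) are immediate, and (iii) follows from $\beta\ge4m/q$. Lemma 2.1(b) gives $\lambda(w')\le f_+/(q-k)$. By Lemma 2.1(a), the expected cost after discarding $O$ is at most $q\lambda(w')\le\rho f_+$. Markov's inequality gives (iv).

*Case $\Delta>k$.* Put
$$m'=\min\Big\{m,\Big\lfloor\frac{\Delta(q-k)}{4k}\Big\rfloor\Big\},\qquad s'=m'+\Delta .$$
Since $\rho-1+\eta\le2k/(q-k)$, we have $(\rho-1+\eta)m'\le\Delta/2\le(1-\eta)\Delta$. This says that $\rho m'\le(1-\eta)s'$. Since $\Delta-1\ge\Delta/4$, we also have $s'\ge\min\{s,\Delta q/(4k)\}$.

Delete a set $O\subseteq N^\star$ of size $m-m'$, keeping the same padding columns. With $m'$ outliers, the remaining instance has optimum at most $f^\star$. Run Algorithm 1 on it with singleton classes, $\zeta=\eta/(4d)$ and $\mu_{\min}=\eta/(2d)$. Let $w'$ be the weights that Lemma 3.2 selects for budget $s'$, extended by zero on $O$. Because $|O|+s'=s$, that lemma gives (iv).

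If the selected state is final, Lemma 3.1 makes it flat at a level $\mu'\in[\mu_{\min}/2,\mu_{\min}]$. Otherwise it is flat at its recorded level $\mu'\in(\mu_{\min},q/s']$. In both cases $\zeta\le\mu'\le\min\{1,q/s'\}$. Flatness gives (i), and also $\pi'_j\le\mu'+\zeta\le2\mu'$, which is (ii). Finally, since $k+\Delta<2\Delta$,
$$\frac{m\mu'}{q}\le\frac m{s'}\le\max\Big\{1,\frac{4km}{q\Delta}\Big\}\le\beta .\qquad∎$$

### B.2 Stability and Multilevel Sampling

**Proof of Lemma 4.2.** Write $\pi=\pi(w)$. Let $v$ be the coordinatewise minimum of $w$ and $w'$, and let $H=\{j:w'_j<w_j\}\subseteq[d]$. Lemma 2.1(c) gives two comparisons:

- If $j\notin H$, then $v_j=w_j$, so $\pi_j(v)\ge\pi_j$.
- If $j\in H$ or $w_j=1$, then $v_j=w'_j$, so $\pi_j(v)\ge\pi'_j$.

Since $\pi(v)$ and $\pi$ have the same total mass,
$$\sum_{j:\,w_j=1}(\pi'_j-\pi_j)_+\le\sum_{j\in E}(\pi_j(v)-\pi_j)_+=\sum_{j\in E}(\pi_j-\pi_j(v))_+\le\sum_{j\in H}(\pi_j-\pi'_j)_+ .$$
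Each term on the right is at most $(\pi_j-\mu)_++(\mu-\pi'_j)_+$. The first parts sum to at most $\zeta$ by flatness. For $j\in H\setminus O$ we have $w'_j<1$, so $\pi'_j\ge\mu'\ge\mu$. The second parts therefore sum to at most $|O|\mu\le m\mu$. ∎

**Proof of Lemma 4.3.** Some available $t$ satisfies $\mu'/(2\beta)\le t\le\mu'/\beta$. It is chosen with probability $1/(b+1)$, and we condition on this choice. For $0\le i\le\ell$, write $\pi^{(i)}=\pi(w[2^{-i}t])$. By Lemma 3.1, these weights are flat at a level $\mu_i\in[2^{-i-1}t,2^{-i}t]$, with tolerance $\zeta=2^{-\ell}q$. We have $\mu_i\le\mu'$, and $m\mu_i\le2^{-i}q$ by Lemma 4.1(iii).

*Most reference mass is covered early.* Call $j\in E$ *$i$-covered* if $\pi'_j\le8\beta2^i\pi^{(i)}_j$. A column peeled in $w[2^{-i}t]$ is $i$-covered, because Lemma 4.1(ii) gives
$$\pi^{(i)}_j\ge\mu_i\ge\frac{\mu'}{4\beta2^i}\ge\frac{\pi'_j}{8\beta2^i}.$$
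A column that is not $i$-covered thus has weight $1$, and it satisfies $\pi'_j-\pi^{(i)}_j\ge\frac78\pi'_j$. By Lemma 4.2,
$$\pi'(\{j:\ j\text{ is not }i\text{-covered}\})\le\tfrac87(m\mu_i+\zeta)\le3q\,2^{-i}. \tag{7}$$

Let $J$ be the set of columns covered at some level $i\le\ell$, and let $i(j)$ be the first such level. By (7), $\pi'(E\setminus J)\le3\eta/16$, and
$$\sum_{j\in J}\pi'_j2^{i(j)/2}\le q+6q\sum_{i\ge1}2^{-i/2}\le16q. \tag{8}$$
The normalizing constant of $p$ is at most $2q$. Hence, for $j\in J$,
$$p_j\ge\frac{\pi'_j\,4^{-i(j)}}{16\beta q}. \tag{9}$$

*Change of measure.* Let $\mathcal G$ be the family of good $r$-element subsets of $J$. Lemmas 4.1(iv) and 2.1(d) give $\nu_{w'}(\mathcal G)\ge\eta-3\eta/16\ge\eta/2$. For $S\in\mathcal G$, put
$$x_S=\prod_{j\in S}\pi'_j,\qquad y_S=\prod_{j\in S}2^{i(j)} .$$
Then $\sum_{\mathcal G}x_S\ge\eta/2$, again by Lemma 2.1(d). Since $q^r/r!=\prod_{i=1}^r(1+1/i)^i\le e^r$, inequality (8) gives
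$$\sum_{\mathcal G}x_Sy_S^{1/2}\le\frac{(16q)^r}{r!}\le(16e)^r .$$
Hölder's inequality with exponents $5$ and $5/4$ yields
$$\Big(\sum_{\mathcal G}x_S\Big)^5\le\Big(\sum_{\mathcal G}x_Sy_S^{-2}\Big)\Big(\sum_{\mathcal G}x_Sy_S^{1/2}\Big)^4 .$$
So $\sum_{\mathcal G}x_Sy_S^{-2}\ge(\eta/2)^5(16e)^{-4r}$. By (9), the $r$ independent draws form a member of $\mathcal G$ with probability
$$r!\sum_{S\in\mathcal G}\prod_{j\in S}p_j\ge\frac{r!}{(16\beta q)^r}\sum_{\mathcal G}x_Sy_S^{-2}\ge\frac{(\eta/2)^5}{(16e)^{5r}\beta^r}.\qquad∎$$

### B.3 Proof of Theorem 4.4 and Its Consequences

**Proof of Theorem 4.4.** The choice of $\eta$ gives $\eta s\le(\Delta+1)/40$, so $\lfloor\eta s\rfloor\le\Delta/4$. Hence $\tilde s-\tilde m\ge\Delta/2\ge0$. Since also $\tilde m\le2m$, the value of $\beta$ for the compressed instance is at most $4\beta$.

Condition on the success of Lemma 3.3. By Lemma 4.3, some trial is good with probability at least $1-e^{-3}$. The derivation of (6), including the case $\tilde d\le\tilde s$, did not use the hypothesis on $s$ in Theorem 3.4. It therefore gives the claimed error.

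Compression and the Gram matrix take time $T_0+n\,\mathrm{poly}(r,\kappa,1/\alpha,L)$. The peeling tolerance is at least $\eta/32$. So peeling, and each trial with its evaluation, take time $\mathrm{poly}(r,\kappa,1/\alpha,L)$. The number of trials is at most $(4C_0\beta)^r\,\mathrm{poly}(r,\kappa,1/\alpha,L)$. ∎

**Proof of Corollary 4.5.** For (a) and (b), choose $r$ and $\alpha$ as at the end of Appendix A.4.

(a) Take $s=\lfloor(1+\delta)m\rfloor$. Then $k+\Delta\ge\Delta+1>\delta m$ and $k/q\le\varepsilon$. Hence $\beta\le1+8\varepsilon/\delta$ and $\kappa\le1+1/\delta$.

(b) Take $s=m$. Then $\beta=1+8m/q$ and $\kappa=m$.

(c) Take $r=k$, $\alpha=\varepsilon/(k+1)$ and $s=\lfloor(1+\varepsilon)m\rfloor$. Then $(1+\alpha)\rho=k+1+\varepsilon$, $\beta\le1+8/\varepsilon$ and $\kappa\le1+1/\varepsilon$. If $|S|<k$, add arbitrary columns, which cannot increase the cost. ∎

**Proof of Proposition 4.6.** Given a graph with $n$ vertices and $d>\binom{k+1}2$ edges, let $A$ be its signed incidence matrix. Set $m=d-\binom{k+1}2$ and $\varepsilon=1/(2d)$, so that at most $m$ columns may be discarded.

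An edge set whose components have $k_1+1,k_2+1,\dots$ vertices has rank $\sum_ik_i$ and at most $\sum_i\binom{k_i+1}2$ edges. Thus a set of $\binom{k+1}2$ edges has rank at most $k$ exactly when it is a $(k+1)$-clique. An algorithm with a finite ratio therefore returns cost zero exactly when such a clique exists. Under the hypothesis, this cannot be decided in time $F(k)n^{o(k)}$ (Chen et al., 2006). ∎
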